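# Trading time for precision in second-order conic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of deciding feasibility of an $m\times n$ second-order conic system when the precision approaches the coarsest one at which the data still determine the answer. Let $N=m+n$. Under the Exponential Time Hypothesis, an algorithm allowed $b$ bits beyond that limit needs $2^{\Omega(N/2^b)}$ steps, provided $N/2^b$ grows faster than $\log N$. This holds for a single Lorentz cone and polynomially bounded condition number. When the limit is measured with an underflow threshold $N^{-5}$, we give an algorithm that matches the bound, up to a factor $O(\log^2N)$ in the exponent and a factor polynomial in the number of bits used.

## 1 Introduction

A variable-precision algorithm spends two resources, operations and digits. Round-off analyses usually fix an efficient method and bound the digits it needs. They leave open whether a slower method could work with fewer. We answer this question for second-order conic feasibility.

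Let $K=\mathcal L_{n_1}\times\dots\times\mathcal L_{n_r}\subset\mathbb R^n$, where $\mathcal L_p=\{(x_0,\bar x)\in\mathbb R^{p+1}:x_0\ge\|\bar x\|\}$ is a Lorentz cone. For $A\in\mathbb R^{m\times n}$ consider the pair

$$Ax=0,\ \ x\in K\quad\text{(P)}\qquad\qquad -A^{\rm T}y\in K.\quad\text{(D)}$$

Let $\mathcal P$ be the set of matrices for which (D) has no nonzero solution, and $\mathcal D$ the set for which (P) has none. These sets are open and disjoint. They consist of the matrices for which (P), respectively (D), remains strictly feasible under small perturbations [20]. A matrix in either class is *well-posed*, and the *decision problem* is to find its class. Renegar's condition number $C(A)$ is $\|A\|$ divided by the distance from $A$ to the complement of its class, both in the spectral norm.

Cucker, Peña and Roshchina [7] solve this problem by an interior-point method with variable precision. Their method takes $O(\sqrt r\,(\log r+\log C(A)))$ iterations, and its finest round-off unit is of order

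$$\bigl(N^{5/2}\,r^{11.5}\,C(A)^{7/2}\bigr)^{-1},\qquad N:=m+n .$$

To see how far such a bound can be improved, we compare it with the limit set by the data. Assume $|a_{ij}|\le1$. For a threshold $\tau\in[0,1/2]$, let $|A|_\tau$ be the matrix with entries $\max\{|a_{ij}|,\tau\}$. For well-posed $A$ put

$$\omega_\tau(A):=\sup\bigl\{\omega:\ \text{every }\tilde A\text{ with }|\tilde A-A|\le\omega|A|_\tau\text{ lies in the class of }A\bigr\}.$$

The case $\tau=0$ describes purely relative errors. The case $\tau>0$ describes floating-point errors with gradual underflow below $\tau$. The two agree when all $|a_{ij}|\ge\tau$. Data known only to an accuracy coarser than $\omega_\tau(A)$ do not determine the class.

We say that an algorithm uses $b$ *guard bits* if its round-off unit never falls below $2^{-b}\omega_\tau(A)$. Under the normalization $\|A\|_F=1$ of [7], and for $\tau\le1/N$, we have $\omega_\tau(A)\ge1/(2\sqrt m\,C(A))$. Few guard bits therefore mean a much coarser precision than the one displayed above.

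Our main results, Theorems 1 and 2, give the price of such an improvement. Take $\tau=N^{-5}$, assume the Exponential Time Hypothesis (ETH), and let $N/2^b$ grow faster than $\log N$. On inputs with $\log(1/\omega_\tau(A))\le N$, the worst-case number $T$ of steps needed with $b$ guard bits satisfies

$$2^{\Omega(N/2^b)}\ \le\ T\ \le\ 2^{O((N/2^b)\log^2N)},$$

the first inequality for infinitely many $N$. Up to the logarithmic factor, *each bit saved squares the running time*.

The hard inputs have $r=1$ and $C(A)\le N^6$, so the method of [7] solves them in $O(\log N)$ iterations with $O(\log N)$ bits. They can be taken dual feasible, a case in which polyhedral systems show no such tradeoff (Remark 2).

The lower bound holds for every $\tau\le N^{-5}$, including $\tau=0$. It also applies to algorithms that must return a solution. The upper bound is unconditional, but it needs $\tau>0$ and concerns only the decision problem.

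The aim of being efficient in both operations and data accuracy goes back to Renegar [19]. Cucker and Peña [6] gave the round-off analysis for polyhedral systems, and general finite-precision models appear in [5, 14]. Structured distances to ill-posedness of conic systems were characterized by Peña [17] and Lewis [13]. For square matrices, the componentwise distance to singularity is NP-hard to compute [18], and Rump [22] estimated it within a factor linear in the dimension. Zhang [24] connects these estimates with Ball's plank theorem [1]. We know of no earlier bounds for the range between polynomial time and enumeration of all sign patterns, although tradeoffs of the same shape are known for combinatorial problems such as independent set [4].

Our upper bound rounds a moment relaxation in the style of Lasserre [12], and it combines three existing ideas. Avoiding planks by maximizing a potential is due to Bang [2], with a nonlinear version by Nazarov [15]. Reweighting a pseudo-expectation by squares is used by Barak, Kothari and Steurer [3]. The small reweighting that we apply is a discrete step of Eldan's stochastic localization [8]. The new ingredient is a penalty on the degree that charges only $O(t^2)$ for a step of length $t$, while leaving a plank gains $\Omega(t)$.

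Absolute values and inequalities between arrays are entrywise, and $\log$ is to base two. Section 2 proves two lemmas in exact arithmetic, one for each bound. Section 3 introduces finite precision, states the theorems and describes the algorithm. Section 4 completes the proofs.

## 2 Conic systems with absolute values

Entrywise perturbations lead to inequalities of the form $|My|\le u|M||y|$, which are not convex in $y$. Our first lemma shows that a system of size $O(gs)$ can encode $s$ Boolean constraints in a way that survives multiplying $u$ by a factor of order $g$.

An instance of *one-in-three satisfiability* is a list of equations $x_i+x_j+x_l=1$, each in three distinct variables, to be solved in $\{0,1\}$. Its size $s$ is the number of variables plus the number of equations. ETH states that, for some $c>0$, 3-SAT in $\nu$ variables cannot be solved in time $O(2^{c\nu})$. By the sparsification lemma [11] and the linear-size reduction from 3-SAT [23], ETH gives $c_1>0$ such that one-in-three satisfiability cannot be solved in time $O(2^{c_1s})$.

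**Lemma 1.** *Let $\varphi$ be an instance of size $s$, let $g\ge8$ be a power of two, and put $\theta=2^{-12}g^{-2}$ and $\lambda=2^{-12}\theta$. In time polynomial in $gs$ one can construct a rational matrix $M$ with entries in $[-1,1]$, at most $13gs$ rows, and at most $9gs$ columns indexed from $0$, with the following properties.*

*(a) If $\varphi$ is satisfiable, then $\tilde My=0$ for some $y$ with $y_0=\|y\|_\infty=1$. Here $\tilde M$ is obtained from $M$ by multiplying some entries equal to $\pm1$, outside column $0$, by factors in $[1-8\theta,1]$.*

*(b) If $\varphi$ is unsatisfiable, then no $y$ with $\|y\|_\infty=1$ satisfies*

$$|My|\le\tfrac{g\theta}{4}|M||y|+\lambda\mathbf 1. \tag{1}$$

*Proof.* See §2.2. ∎

The second lemma goes in the opposite direction. It replaces the constraint $v=|z|$ by one that is looser by a factor $1/t$, at a cost exponential in roughly $td$ rather than in the dimension $d$.

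**Lemma 2.** *Let $L$ be a linear map with rational coefficients from $\mathbb R^d\times\mathbb R^d\times\mathbb R^{d'}$ to symmetric matrices. Let $t\in(0,1/2]$ and $\eta,\varepsilon\in(0,1]$ be rational, and let $k$ be an integer with*

$$k\ge15\,td\log(3/\eta)+\log\bigl(1/(\eta t)\bigr)+13. \tag{2}$$

*There is a deterministic test, running in time polynomial in $(d+1)^k$ and the bit size of the data, with the following properties.*

*(a) It accepts if $L(z,|z|,\delta)\succeq0$ for some $z,\delta$ with $\|z\|_1=1$ and $\|\delta\|_\infty\le1$.*

*(b) If it accepts, there are $z$, $\delta$ and $v\ge0$ such that $\|v\|_1=1$, $L(z,v,\delta)\succeq-\varepsilon I$, and*

$$|z_i|\ge t\,v_i\quad\text{whenever } v_i\ge\eta. \tag{3}$$

*Proof.* See §2.3. ∎

### 2.1 Some elementary facts

For $x\in\mathbb R^n$, let $\operatorname{Arw}(x)$ be block diagonal with one block $\begin{pmatrix}x_{i0}&\bar x_i^{\rm T}\\ \bar x_i&x_{i0}I\end{pmatrix}$ for each Lorentz cone. Let $e\in K$ have blocks $(1,0,\dots,0)$.

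**(F1)** We have $x\in K$ if and only if $\operatorname{Arw}(x)\succeq0$. Also $\operatorname{Arw}(e)=I$.

**(F2)** (Oettli and Prager [16].) If $F\ge0$ and $|w|\le F|z|$, then $w=\Delta z$ for some matrix $\Delta$ with $|\Delta|\le F$. Indeed, take $\Delta_{ji}=w_jF_{ji}\operatorname{sign}(z_i)/(F|z|)_j$, with a zero row when the denominator vanishes.

**(F3)** If $-A^{\rm T}y\in\operatorname{int}K$ for some $y$, then $A\in\mathcal D$. If $A$ has full row rank and $Ax=0$ for some $x\in\operatorname{int}K$, then $A\in\mathcal P$. Both statements hold because an interior point of $K$ has positive inner product with every nonzero point of $K$.

### 2.2 Proof of Lemma 1

Let $\Gamma=\{j/g:\ j\in\mathbb Z,\ g/8\le|j|\le g\}$, so that $|\Gamma|\le2g$. The vector $y$ contains $y_0$ and two coordinates $p_i,p_i'$ for each variable $x_i$. For each variable and each equation of $\varphi$, respectively, $M$ has a row

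$$p_i+p_i'-y_0,\qquad p_i+p_j+p_l-y_0. \tag{4}$$

For each $i$, each of the two orderings $(a,a')$ of $(p_i,p_i')$, and each $c\in\Gamma$, we add two new coordinates $w,w'$ and three rows

$$w-a+ca',\qquad w-w',\qquad w-w'+\theta a'. \tag{5}$$

The bounds on the size of $M$ follow.

**(a)** Given a solution $x$ of $\varphi$, put $y_0=1$, $p_i=x_i$, $p_i'=1-x_i$ and $w=w'=a-ca'$. Every row vanishes, except the third row of (5) when $(a,a')=(0,1)$. There $w=w'=-c$ and the row has value $\theta$. In that row, multiply by $1-\theta/|c|$ the coefficient of $w$ if $c<0$, and that of $w'$ if $c>0$. The row now vanishes, and $\theta/|c|\le8\theta$.

**(b)** Suppose that $y$ satisfies (1) and $\|y\|_\infty=1$. We construct a solution of $\varphi$. Each row of $M$ has $\ell_1$-norm at most $4$, so

$$\|My\|_\infty\le\beta:=2g\theta=2^{-11}/g.$$

Consider a pair with $a'\ne0$ and $|a'|/8\le|a|\le|a'|$. Choose $c\in\Gamma$ within $1/(2g)$ of $a/a'$. The first two rows of (5) give

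$$|w|+|w'|\le|a'|/g+3\beta.$$

Subtract the last two rows of (5) and apply (1) to each of them. This yields

$$\theta|a'|\le\tfrac{g\theta}{2}\bigl(|w|+|w'|\bigr)+\tfrac{g\theta^2}{4}|a'|+2\lambda\le\tfrac34\theta|a'|+\tfrac32g\theta\beta+2\lambda .$$

Hence $|a'|\le6g\beta+8\lambda/\theta=20\cdot2^{-12}<0.005$.

Let $\alpha_i\le\gamma_i$ be the two numbers $|p_i|,|p_i'|$. We have shown that $\alpha_i\le\gamma_i/8+0.005$ in all cases. By (4), $\gamma_i-\alpha_i\le|y_0|+\beta$. Since $\beta\le2^{-14}$, it follows that

$$\gamma_i\le\tfrac87|y_0|+0.006,\qquad\alpha_i\le\tfrac17|y_0|+0.006 .$$

Every coordinate other than $y_0$ is bounded in modulus by some $\alpha_i+\gamma_i+2\beta\le\frac97|y_0|+0.02$. As $\|y\|_\infty=1$, we get $|y_0|>3/4$.

Each $p_i$ is within $\alpha_i+\beta$ of $0$ or of $y_0$. So $p_i/y_0$ is within $1/6$ of some $x_i\in\{0,1\}$. By (4), every equation of $\varphi$ satisfies

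$$|x_i+x_j+x_l-1|\le\tfrac12+\tfrac43\beta<1.$$

The left-hand side is an integer, so $x$ solves $\varphi$. ∎

### 2.3 Proof of Lemma 2

**The relaxation.** Let $V_j$ be the space of functions of $\sigma\in\{-1,1\}^d$ given by polynomials of degree at most $j$. The monomials $\sigma^S=\prod_{i\in S}\sigma_i$ with $|S|\le j$ form a basis. Write $\mathbb Ef$ for the mean of $f$ over the cube.

The unknowns are linear functionals $v_1,\dots,v_d,\delta_1,\dots,\delta_{d'}$ on $V_{2k+2}$, represented by their values on monomials. Define

$$z_i(f):=v_i(\sigma_if),\qquad h:=\sum_iv_i,\qquad\xi(f):=(z(f),v(f),\delta(f)),$$

where $z$ and $\xi$ act on $V_{2k+1}$. We impose three conditions.

- **(R1)** $v_i(q^2)\ge0$ for all $i$ and all $q\in V_{k+1}$.
- **(R2)** The block matrix $\bigl(L(\xi(\sigma^S\sigma^T))\bigr)_{|S|,|T|\le k}$ is $\succeq-4^{-k}\varepsilon I$.
- **(R3)** $h(1)\ge1/2$, and all unknowns lie in $[-2,2]$.

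These are linear matrix inequalities. They define a compact convex set $X$, for which symmetric Gaussian elimination provides a separation oracle. Below, "poly" means polynomial in $(d+1)^k$ and the bit size of the data.

Suppose $z^\circ,\delta^\circ$ are as in (a). Choose signs $\sigma^\circ$ with $z_i^\circ=\sigma_i^\circ|z_i^\circ|$, and set

$$v_i(f)=|z_i^\circ|f(\sigma^\circ)+\kappa\,\mathbb Ef,\qquad\delta(f)=f(\sigma^\circ)\,\delta^\circ .$$

The matrices in (R1) are $\succeq\kappa I$. For $\kappa=0$, the matrix in (R2) is a Kronecker product of two positive semidefinite matrices. So for a suitable $\kappa=2^{-\rm poly}$ all three conditions hold with margin $2^{-\rm poly}$, and $X$ contains a ball of radius $2^{-\rm poly}$.

In polynomial time, the ellipsoid method [9, Theorem 3.2.1] either establishes that $X\neq\emptyset$ or encloses $X$ in an ellipsoid of smaller volume than such a ball. The test accepts in the first case. This proves (a). To prove (b), fix a point of $X$.

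**The potential.** For $q\in V_k$ we have

$$\tfrac12\bigl(v_i(q^2)\pm z_i(q^2)\bigr)=v_i\Bigl(\bigl(\tfrac{1\pm\sigma_i}2\,q\bigr)^2\Bigr)\ge0. \tag{6}$$

These $2d$ quadratic forms in $q$ are thus positive semidefinite, and their sum is $h(q^2)$. On the convex set where $|z|\le v$ and $\sum_iv_i=1$, define

$$\Phi(z,v,\delta):=-\sum_{i=1}^d\ln\bigl(2v_i-|z_i|+\eta\bigr).$$

Each summand is convex, and $-d\ln3\le\Phi\le d\ln(1/\eta)$.

The formula $\|q\|_*^2:=h(q^2)+\mathbb Eq^2$ defines a Euclidean norm on $V_{k+1}$. It satisfies $\|\sigma_iq\|_*=\|q\|_*$ for $q\in V_k$.

Call a sequence $\mathbf q=(q_0,\dots,q_{k-1})$ *admissible* if $q_j\in V_j$ for all $j$ and its sum $q=\sum_jq_j$ has $h(q^2)>0$. For such a sequence put

$$R(\mathbf q):=\sum_j4^j\|q_j\|_*^2,\qquad\Psi(\mathbf q):=\Phi\Bigl(\frac{\xi(q^2)}{h(q^2)}\Bigr)-\frac1{30t}\ln\frac{R(\mathbf q)}{h(q^2)} .$$

By the Cauchy–Schwarz inequality, $h(q^2)\le\|q\|_*^2\le\frac43R(\mathbf q)$. Hence $\Psi$ is bounded above.

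Choose $\mathbf q$ with $\Psi(\mathbf q)>\sup\Psi-t/40$. Since $\Psi$ is invariant under scaling, we may assume $h(q^2)=1$. Write $R=R(\mathbf q)$ and $\xi=\xi(q^2)=(z,v,\delta)$. We show that $\xi$ satisfies (b).

The sequence $(1,0,\dots,0)$ has $R/h\le3$, by (R3). Comparing it with $\mathbf q$ gives

$$\ln R\le\ln3+30td\ln(3/\eta)+\tfrac34t^2,$$

so $R\le4(3/\eta)^{30td}$. From (2) we obtain

$$\|q_{k-1}\|_*\le2^{1-k}\sqrt R\le2^{-11}\eta t,\qquad\mathbb Eq^2\le\tfrac43R\le4^k. \tag{7}$$

The squared length of the coefficient vector of $q$ is $\mathbb Eq^2$. Thus (R2) and (7) give $L(\xi)\succeq-\varepsilon I$. It remains to prove (3).

**Leaving a plank.** Suppose that $v_i\ge\eta$ and $|z_i|<tv_i$ for some $i$. Put

$$q^\pm=(1\pm t\sigma_i)q,\qquad h^\pm=h\bigl((q^\pm)^2\bigr),\qquad\xi^\pm=\frac{\xi((q^\pm)^2)}{h^\pm},\qquad\pi^\pm=\frac{h^\pm}{2+2t^2}.$$

The triangle inequality for the seminorm $f\mapsto h(f^2)^{1/2}$ gives $1/4\le h^\pm\le9/4$. Since $(q^\pm)^2=(1+t^2\pm2t\sigma_i)q^2$, we have

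$$\pi^++\pi^-=1,\qquad\pi^+\xi^++\pi^-\xi^-=\xi,\qquad z_i\bigl((q^\pm)^2\bigr)=(1+t^2)z_i\pm2tv_i .$$

The last identity implies

$$\sum_\pm\pi^\pm|z_i^\pm|\ge\frac{2tv_i}{1+t^2}\ge\tfrac85tv_i.$$

Let $\ell=2v_i-|z_i|+\eta$, and note that $\ell\le3v_i$. Then

$$\sum_\pm\pi^\pm\bigl(2v_i^\pm-|z_i^\pm|+\eta\bigr)\le\ell-\tfrac35tv_i\le(1-t/5)\,\ell .$$

By Jensen's inequality, the $i$th summand of $\Phi$ increases on average by at least $t/5$. The other summands are convex and do not decrease on average. Therefore

$$\sum_\pm\pi^\pm\Phi(\xi^\pm)\ge\Phi(\xi)+t/5. \tag{8}$$

**The cost in degree.** Let $\mathbf q^\pm$ be the sequence with terms $q_j\pm t\sigma_iq_{j-1}$ for $0\le j\le k-1$, where $q_{-1}=0$. The parallelogram law gives $R(\mathbf q^+)+R(\mathbf q^-)\le2(1+4t^2)R$. By concavity of the logarithm,

$$\sum_\pm\pi^\pm\ln\frac{R(\mathbf q^\pm)}{h^\pm}\le\ln\frac{(1+4t^2)R}{1+t^2}\le\ln R+3t^2. \tag{9}$$

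By (8) and (9), for at least one choice of sign,

$$\Phi(\xi^\pm)-\frac1{30t}\ln\frac{R(\mathbf q^\pm)}{h^\pm}\ge\Psi(\mathbf q)+\frac t{10}. \tag{10}$$

**The truncation error.** The left-hand side of (10) differs from $\Psi(\mathbf q^\pm)$ only because the sum of $\mathbf q^\pm$ is $q^\pm\mp f$, where $f=t\sigma_iq_{k-1}$. By (7),

$$\beta:=h(f^2)^{1/2}\le2^{-11}\eta t^2.$$

Each form $Q$ in (6) satisfies

$$|Q(q^\pm\mp f)-Q(q^\pm)|\le2\sqrt{Q(q^\pm)Q(f)}+Q(f).$$

Sum over the $2d$ forms and apply the Cauchy–Schwarz inequality. The vector of their values changes by at most $3\beta+\beta^2\le4\beta$ in the $\ell_1$-norm. In particular its sum stays above $1/8$, so $\mathbf q^\pm$ is admissible, and the logarithm of that sum changes by at most $32\beta$.

After division by its sum, the vector changes by at most $8\beta/h^\pm\le32\beta$. As a function of this normalized vector, $\Phi$ is $(3/\eta)$-Lipschitz in the $\ell_1$-norm. The total discrepancy is therefore at most

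$$\frac{96\beta}{\eta}+\frac{32\beta}{30t}\le\frac t{20}.$$

Now (10) gives $\Psi(\mathbf q^\pm)\ge\Psi(\mathbf q)+t/20>\sup\Psi$, a contradiction. This proves (3). ∎

## 3 Finite precision analysis

### 3.1 Floating-point machines

We use binary floating-point numbers with $p$-bit significands, unbounded exponents and rounding to nearest. The round-off unit is $u=2^{-p}$. This arithmetic satisfies the axioms of [7, §3.1], so a lower bound for it applies to algorithms that rely only on those axioms.

We need two standard properties [10, Chapter 2]. First, the rounded value $\hat a$ of $a$ satisfies $|\hat a-a|\le u\min\{|a|,|\hat a|\}$. Second,

$$\text{every number in }(1-u/2,\,1]\text{ rounds to }1. \tag{11}$$

An *algorithm* is a deterministic program with a Turing tape, floating-point registers and finitely many rational constants. It is given the dimensions and the cone structure, and it starts with $p=2$. A *step* is one of the following:

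- a move on the tape;
- a comparison, or a rounded arithmetic operation or square root;
- a change of $p$;
- the reading of an entry of $A$, rounded to the current precision.

Entries may be read any number of times.

**Definition 1.** Let $b\ge0$ and $\tau\in[0,1/2]$, both possibly depending on $N$. An algorithm *uses $b$ guard bits at threshold $\tau$* if, on every well-posed $A$ with entries in $[-1,1]$, it returns the class of $A$ and keeps $u\ge2^{-b}\omega_\tau(A)$ throughout.

The zero matrix is ill-posed, so $\omega_\tau(A)\le1$.

### 3.2 The main results and the algorithm

The proofs of the results in this subsection are completed in Section 4.

**Theorem 1.** *Assume ETH. There is $c_0>0$ with the following property. Let $b(N)\ge0$ be integer-valued, nondecreasing and computable in time polynomial in $N$, with $2^{-b(N)}N/\log N\to\infty$. Consider any algorithm that uses $b(N)$ guard bits at a threshold $\tau\in[0,N^{-5}]$. For infinitely many $N$, it takes more than*

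$$2^{\,c_0N/2^{b(N)}}$$

*steps on some $A\in\mathcal D$ with $m+n=N$, $r=1$, $C(A)\le N^6$ and $\omega_\tau(A)\ge N^{-2}$. The same holds with $\mathcal P$ in place of $\mathcal D$.*

**Theorem 2.** *Let $\tau\in(0,1/2]$ and let $b$ be an integer with $6\le b\le6+\log N$. For every second-order cone $K$, Algorithm GB below uses $b$ guard bits at threshold $\tau$. On a well-posed $A$ with entries in $[-1,1]$ it takes at most*

$$2^{\,O\left(2^{-b}N\,\log N\,\log(N/\tau)\right)}\,\bigl(\log(2/\omega_\tau(A))\bigr)^{O(1)}$$

*steps. The implied constants are universal.*

**Remark 1.** Fix $0<\alpha<1$, and take $\tau=N^{-5}$ and $b=6+\lfloor\alpha\log N\rfloor$. On inputs with $\log(1/\omega_\tau(A))\le N$, time $2^{N^{1-\alpha+o(1)}}$ suffices. Under ETH the exponent $1-\alpha$ cannot be lowered. We do not know whether the same upper bound holds at $\tau=0$ for matrices with zero or extremely small entries.

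**Remark 2.** The dual feasible case of Theorem 1 has no polyhedral counterpart. For $K=\mathbb R^n_+$ we have $|x|=x$ on $K$. By (F2), the box $|\tilde A-\hat A|\le u|\hat A|_\tau$ then lies in $\mathcal D$ exactly when the linear system

$$x\ge0,\qquad\textstyle\sum_ix_i=1,\qquad|\hat Ax|\le u|\hat A|_\tau\,x$$

is infeasible (compare [21]). So at $\tau=N^{-5}$, dual feasible polyhedral inputs are recognized with $O(1)$ guard bits, in time polynomial in $N$ and $\log(2/\omega_\tau(A))$.

The next result is elementary and unconditional. It shows that the second factor in Theorem 2 cannot be dropped. It also shows that a factor $\log C(A)$, as in the iteration bound of [7], is unavoidable when the number of guard bits depends only on the dimensions.

**Proposition 1.** *Let $m=1$ and $K=\mathcal L_1$. There are well-posed inputs with arbitrarily large $C(A)$ on which every algorithm using $b$ guard bits changes its precision at least $(\log C(A)-4)/(b+3)$ times.*

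We now describe the algorithm. Since $\omega_\tau$ is nonincreasing in $\tau$, we may round $\tau$ down to a power of two.

> **Algorithm GB**$(A,b,\tau)$
>
> **(i)** Set $p:=2$, $t:=2^{5-b}$ and $\eta:=\tau/(2N)$.
>
> **(ii)** Set $u:=2^{-p}$ and $\varepsilon:=ut\tau/(8N)$. Read $A$, and replace by zero the rounded entries of modulus less than $u\tau/2$. Write the resulting rational matrix $\hat A$ on the tape, and let $E:=|\hat A|_\tau$.
>
> **(iii)** Apply the test of Lemma 2, with $d=m$, to the block diagonal matrix
> $$L_P(z,v,\delta)=\operatorname{Arw}(\delta-\hat A^{\rm T}z)\oplus\operatorname{diag}(uE^{\rm T}v+\delta)\oplus\operatorname{diag}(uE^{\rm T}v-\delta).$$
> If it rejects, halt and return "$A\in\mathcal P$".
>
> **(iv)** Apply the test, with $d=n$ and $d'=0$, to
> $$L_D(z,v)=\operatorname{Arw}(z)\oplus\operatorname{diag}(uEv+\hat Az)\oplus\operatorname{diag}(uEv-\hat Az).$$
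> If it rejects, halt and return "$A\in\mathcal D$".
>
> **(v)** Increase $p$ by one and go to (ii).

In step (ii), the digits of an entry are extracted by $O(p+\log(1/\tau))$ doublings, comparisons and subtractions of $1$, all of which are exact. The tests run on the tape and incur no rounding errors. By construction,

$$|\hat A-A|\le uE,\qquad|\hat A-A|\le u|A|_\tau,\qquad E\le(1+u)|A|_\tau, \tag{12}$$

and the entries of $E$ lie in $[\tau,1]$.

### 3.3 Analysis of the termination tests

**Lemma 3.** *If the test in (iii) rejects, then $A\in\mathcal P$. If it accepts, then some $\tilde A\notin\mathcal P$ satisfies*

$$|\tilde A-A|\le(11u/t)\,|A|_\tau.$$

*The same statements hold for (iv) and $\mathcal D$.*

*Proof.* If $A\notin\mathcal P$, choose $z$ with $\|z\|_1=1$ and $-A^{\rm T}z\in K$. Put $\delta=(\hat A-A)^{\rm T}z$. By (12) and (F1), $L_P(z,|z|,\delta)\succeq0$ and $\|\delta\|_\infty\le1$, so test (iii) accepts.

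If $A\notin\mathcal D$, choose $z\in K$ with $\|z\|_1=1$ and $Az=0$. Then $L_D(z,|z|)\succeq0$, so test (iv) accepts.

Now suppose that a test accepts, and take the point given by Lemma 2(b). Let $F=E^{\rm T}$ for (iii) and $F=E$ for (iv). Every entry of $Fv$ is at least $\tau$. The indices with $v_i<\eta$ contribute at most $N\eta=\tau/2$ to it. Hence (3) gives

$$F|z|\ge\tfrac t2Fv>0 .$$

For (iii), (F1) yields $-\hat A^{\rm T}z+\delta+\varepsilon e\in K$, where $z\ne0$ and

$$|\delta+\varepsilon e|\le uFv+2\varepsilon\mathbf 1\le2uFv\le(4u/t)F|z| .$$

For (iv), the point $x=z+\varepsilon e$ lies in $K$, and

$$|\hat Ax|\le uFv+(N+1)\varepsilon\mathbf 1\le2uFv,\qquad F|x|\ge\tfrac t2Fv-N\varepsilon\mathbf 1\ge\tfrac t4Fv>0 .$$

In both cases (F2) provides a matrix $\tilde A$ outside the relevant class with $|\tilde A-\hat A|\le(8u/t)E$. The claim follows from (12), since $u\le1/4$ and $t\le1/2$. ∎

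### 3.4 Inputs that rounding cannot separate

**Lemma 4.** *Let $\varphi,s,g,\theta$ be as in Lemma 1, let $N\ge\max\{64gs,2^{14}\}$, and let $\mathcal C$ be either $\mathcal P$ or $\mathcal D$. In time polynomial in $N$ one can construct a rational matrix $A$, with entries in $[-1,1]$, $m+n=N$ and $K=\mathcal L_{n-1}$, with the following properties.*

*(a) If $\varphi$ is satisfiable, then the class opposite to $\mathcal C$ contains a matrix $\tilde A$, with entries in $[-1,1]$, that has the same rounded entries as $A$ whenever $u\ge32\theta$.*

*(b) If $\varphi$ is unsatisfiable, then $A\in\mathcal C$, $C(A)\le N^6$, and $\omega_\tau(A)\ge g\theta/4\ge N^{-2}$ for all $\tau\le N^{-5}$.*

*Proof.* Take $M$ and $\lambda$ from Lemma 1, and put $\zeta=N^{-4}$. The hypothesis on $N$ gives $N^3\ge2^{26}g^2$, that is, $4N^{-3}\le\lambda$.

For $\mathcal C=\mathcal P$, define $A$ by

$$-A^{\rm T}y=(\zeta y_0,\ My,\ 0,\dots,0).$$

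For $\mathcal C=\mathcal D$, write $x=(x_0,\bar y,x',x'')$, where $x'$ has one coordinate for each row of $M$, and define

$$Ax=My+\zeta x',\qquad y:=(x_0/N,\ \bar y).$$

Without the trailing zeros and $x''$ we have $m+n\le35gs$. We choose their lengths so that $m+n=N$.

**(a)** Let $\tilde A$ be built in the same way from $\tilde M$, and take $y=(1,\bar y)$ from Lemma 1(a). Since $8\theta<u/2$, property (11) shows that $\tilde A$ and $A$ round to the same matrix.

In the first construction, $-\tilde A^{\rm T}y=(\zeta,0,\dots,0)\in\operatorname{int}K$, so $\tilde A\in\mathcal D$ by (F3). In the second, $x=(N,\bar y,0,0)$ lies in $\operatorname{int}K$ and satisfies $\tilde Ax=0$. The block $\zeta I$ gives full row rank, so $\tilde A\in\mathcal P$.

**(b)** We claim that $\mathcal C$ contains every $\tilde A$ with

$$|\tilde a_{ij}-a_{ij}|\le\tfrac{g\theta}4|a_{ij}|+N^{-5}\quad\text{for all }i,j. \tag{13}$$

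In the first construction, suppose $-\tilde A^{\rm T}y\in K$ with $\|y\|_\infty=1$. The first coordinate of this vector is at most $2\zeta+N^{-4}$, and it bounds the moduli of the others. Hence

$$|My|\le\tfrac{g\theta}4|M||y|+(2\zeta+2N^{-4})\mathbf 1.$$

In the second construction, suppose $\tilde Ax=0$ with $0\ne x\in K$. Then $x_0>0$, and we may scale $x$ so that $\|y\|_\infty=1$. Now $\|x\|_\infty=x_0\le N$, and hence

$$|My|\le\tfrac{g\theta}4|M||y|+(2\zeta N+N^{-3})\mathbf 1.$$

Either inequality implies (1), contradicting Lemma 1(b). This proves the claim.

The claim gives $\omega_\tau(A)\ge g\theta/4=2^{-14}/g\ge N^{-2}$. Every perturbation of spectral norm at most $N^{-5}$ satisfies (13), and $\|A\|\le N$. So $C(A)\le N^6$. ∎

## 4 Proofs of the main results

**Proof of Theorem 1.** Fix $\mathcal C\in\{\mathcal P,\mathcal D\}$. Suppose that, for all large $N$, the algorithm takes at most $T=2^{c_0N/2^{b(N)}}$ steps on the inputs in $\mathcal C$ described in the theorem. We use it to decide an instance $\varphi$ of large size $s$.

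Let $N$ be the least positive integer with $2^{-b(N)}N\ge2^{13}s$, and write $b=b(N)$. Since $b(\cdot)$ is nondecreasing, minimality gives $2^{-b}N\le2^{13}s+1$. The growth hypothesis then gives $\log N=o(s)$.

Put $g=2^{b+7}$, so that $N\ge64gs$, and construct $A$ by Lemma 4. Simulate the algorithm on $A$. Stop if it exceeds $T$ steps or asks for a round-off unit below $32\theta$. Declare $\varphi$ unsatisfiable exactly when the simulation ends with the answer $\mathcal C$.

If $\varphi$ is unsatisfiable, Lemma 4(b) shows that the algorithm keeps

$$u\ge2^{-b}\omega_\tau(A)\ge2^{-b}g\theta/4=32\theta$$

and answers $\mathcal C$ within $T$ steps.

If $\varphi$ is satisfiable, the simulated steps are also the steps of the algorithm on the matrix $\tilde A$ of Lemma 4(a). That matrix is well-posed and lies in the opposite class, so the answer $\mathcal C$ cannot occur. The declaration is thus correct in both cases.

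In the simulation, significands have $O(\log N)$ bits and exponents have $O(T+\log N)$ bits. The whole procedure therefore takes time

$$O(T^{c_2})\,N^{O(1)}=2^{(2^{13}c_0c_2+o(1))s}$$

for a universal constant $c_2$. If $c_0<2^{-13}c_1/c_2$, this contradicts ETH. ∎

**Proof of Theorem 2.** By Lemma 3, every answer of Algorithm GB is correct, and the algorithm halts at the latest when $11u/t<\omega_\tau(A)$.

If it halts with $p=2$, then $u=1/4\ge2^{-b}\omega_\tau(A)$. Otherwise it did not halt at round-off unit $2u$, and so

$$u\ge\frac{t\,\omega_\tau(A)}{22}\ge2^{-b}\omega_\tau(A).$$

Hence it uses $b$ guard bits. In particular $p$, and with it the number of rounds, is at most $b+\log(1/\omega_\tau(A))$.

In each round the data passed to Lemma 2 have bit size polynomial in $N$, $p$ and $\log(1/\tau)$. We have $d\le N$, $t=2^{5-b}$ and $2^{-b}N\ge1/64$. So (2) can be met with

$$k=O\bigl(2^{-b}N\log(N/\tau)\bigr).$$

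Each round then costs $(N+1)^{O(k)}p^{O(1)}$ steps. Summing over the rounds gives the stated bound. ∎

**Proof of Proposition 1.** For $0<\epsilon\le1/2$, we have $A_\epsilon=(1,\ 1-\epsilon)\in\mathcal D$ and $(1-\epsilon,\ 1)\in\mathcal P$. Moreover $\omega_\tau(A_\epsilon)\ge\epsilon/2$ and $1/\epsilon\le C(A_\epsilon)\le2/\epsilon$.

Run the algorithm on $(1,1)$, and let $2=p_0<p_1<\cdots$ be the successive record values of $p$. This sequence is infinite. Otherwise, by (11), the runs on the two matrices above would coincide for small $\epsilon$, although their answers differ.

For $\epsilon=2^{-p_j-2}$, the run on $A_\epsilon$ agrees with that on $(1,1)$ up to and including the choice of $p_{j+1}$. Definition 1 then gives $p_{j+1}\le p_j+b+3$, and hence $p_j\le2+j(b+3)$.

For arbitrary $\epsilon$, let $j$ be the first index with $2^{-p_j-1}\le\epsilon$. The run on $A_\epsilon$ selects $p_1,\dots,p_j$, and

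$$j\ge\frac{\log(1/\epsilon)-3}{b+3}\ge\frac{\log C(A_\epsilon)-4}{b+3}.\qquad∎$$

## List of main symbols

| Symbols | Defined in |
|---|---|
| $K$, $r$, $N$, $\mathcal P$, $\mathcal D$, $C(A)$, $\tau$, $\omega_\tau(A)$ | Section 1 |
| $s$, $g$, $\theta$, $\lambda$, $M$ | Lemma 1 |
| $L$, $t$, $\eta$, $\varepsilon$, $k$ | Lemma 2 |
| $\operatorname{Arw}$, $e$ | §2.1 |
| $V_j$, $h$, $\xi$, $\Phi$, $R$, $\Psi$ | §2.3 |
| $p$, $u$, $b$ | §3.1 |
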